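# STEP-SIZE THRESHOLDS FOR WEAK AND STRONG CONVERGENCE OF STRING-AVERAGED SCHEMES FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how large the step-size $\gamma$ may be in string-averaged schemes for a consistent multiple-sets split feasibility problem in Hilbert spaces. The strings are fixed, of length at most $K$ in the domain of the linear mapping $A$ and at most $L\ge2$ in its range space. The theory of averaged mappings gives weak convergence for $\gamma\|A\|^2<1+1/L$. We prove that the worst-case threshold is always larger. It equals $2/(1+\cos^{L+1}(\pi/(L+1)))$ for $K=1$ and $(1+1/L)K/(K-1)$ for $K\ge300L$. As $L\to\infty$, we determine it up to $o(1/L)$, uniformly in $K$. The corresponding general iterative scheme is shown to converge strongly in the same ranges. In the two exact cases, a self-adaptive rule that does not use $\|A\|$ works for every parameter below the threshold.

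**KEYWORDS:** Metric projection; multiple-sets split feasibility problem; string averaging; step-size threshold; self-adaptive step-size.

## 1. Introduction and preliminaries

Let $A\ne0$ be a bounded linear mapping between real Hilbert spaces $H_1$ and $H_2$, and let $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_M\subseteq H_2$ be closed and convex. The multiple-sets split feasibility problem (MSSFP) [1] asks for
$$p\in C:=\bigcap_iC_i\quad\text{with}\quad Ap\in\bigcap_jQ_j.\tag{1.1}$$
Its solution set $\Gamma$ is always assumed nonempty, and $E$ denotes the identity.

Buong and Nguyen [5] combined the CQ-method [2] with string averaging [3], extending [4]. Let $\mathcal P_1=\sum_{t=1}^{S_1}\beta_tT_t^1$ and $\mathcal P_2=\sum_{t=1}^{S_2}\eta_tT^2_t$ be convex combinations with positive weights. Each $T^1_t$ is a product of at most $K$ projections $P_{C_i}$, each $T_t^2$ is a product of at most $L$ projections $P_{Q_j}$, and every set is used. The first scheme of [5] is
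$$x^{k+1}=T_\gamma x^k,\qquad T_\gamma=\mathcal P_1\big(E-\gamma A^*(E-\mathcal P_2)A\big),\tag{1.2}$$
whose weak convergence is proved there for $0<\gamma\|A\|^2<1$. The second is
$$x^{k+1}=t_k\bar\gamma fx^k+(E-t_kF)T_{\gamma_k}x^k.\tag{1.3}$$
For suitable $F$, $f$ and $t_k$, its strong convergence is proved with
$$\gamma_k=\lambda_k\frac{\sum_t\eta_t\|(E-T_t^2)Ax^k\|^2}{\|A^*(E-\mathcal P_2)Ax^k\|^2},\qquad0<\inf\lambda_k\le\sup\lambda_k<1.\tag{1.4}$$

Known results already replace the bound $1$ by $1+1/L$. For (1.2) this follows from the averagedness constants in [6]. For rules of type (1.4), see the theory of the extrapolated Landweber transform [7], [8]. The results of [9], [10] on products of relaxed cutters apply when $\gamma\|A\|^2<(1+1/L)(1+1/K)$, but beyond $1+1/L$ they require an additional under-relaxation of $T_\gamma$. We know of no convergence theorem for (1.2) or (1.3) themselves, with general convex sets, beyond $1+1/L$. In that range $T_\gamma$ may increase the distance to a solution.

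Let $\Lambda(K,L)$ be the supremum of all $\lambda$ such that (1.2) converges weakly to a point of $\Gamma$ for all data as above, all starting points and all $\gamma$ with $0<\gamma\|A\|^2\le\lambda$. The value for $L=1$ is the classical one, $2$, so **we assume $L\ge2$**. Put
$$\mu=\cos^{L+1}\frac{\pi}{L+1},\qquad\bar K=\max\{K,300L\},$$
$$\lambda_0(1,L)=\frac2{1+\mu},\qquad\lambda_0(K,L)=\Big(1+\frac1L\Big)\frac{\bar K}{\bar K-1}\quad(K\ge2),$$
$$\Theta(n)=\min\Big\{1+\frac1n,\ \min_{0\le b\le\pi/2}\frac{(\pi-b)^2+b^2/n}{4\cos^2(b/2)}\Big\}\quad(n>0).$$
The function $\Theta$ extends continuously to $[0,\infty]$, with $\Theta(0)=\pi^2/4$ and $\Theta(\infty)=1$.

In Section 2.1 we prove that $\Lambda\ge\lambda_0$, with equality if $K=1$ or $K\ge300L$. We also prove that $\Lambda=1+(\Theta(K/L)+o(1))/L$ as $L\to\infty$. In Section 2.2 we obtain strong convergence of (1.3), with a self-adaptive step-size for parameters below $\lambda_0$ and with a constant step-size in the asymptotic range.

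The proofs use the projection inequality between different iterations. This idea comes from the multiplier method of Zames and Falb [11]; see [12] for its use in optimization. The number $-\mu$ is known in linear theory as the least real part of a Bargmann invariant of order $L+1$; see [13].

Besides the demiclosedness principle and Opial's lemma [20], we need the following facts.

**Lemma 1.1** (discrete Wirtinger inequality [14]) *If $m\ge3$ and $\zeta_0,\dots,\zeta_m$ are vectors of a Hilbert space with $\zeta_0=\zeta_m$, then, with sums over $1\le j\le m$,*
$$\sum\langle\zeta_{j-1},\zeta_j\rangle\le\cos\frac{2\pi}m\sum\|\zeta_j\|^2+\frac2m\sin^2\frac\pi m\,\Big\|\sum\zeta_j\Big\|^2 .$$

**Lemma 1.2** ([8], [15]) *The mapping $\mathcal P_1$ is nonexpansive, $\operatorname{Fix}(\mathcal P_1)=C$, and*
$$\|\mathcal P_1w-p\|^2\le\|w-p\|^2-\|\mathcal P_1w-w\|^2/K\qquad(w\in H_1,\ p\in C).$$
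*If $K=1$, then $\mathcal P_1$ is the proximal mapping of a proper lower semicontinuous convex function $\varphi\ge0$ that vanishes on $C$.*

**Lemma 1.3** ([16]) *Let $\{t_k\}$ satisfy*

(t): $t_k\in(0,1)$, $t_k\to0$ *and* $\sum t_k=\infty$.

*If $a_k\ge0$, $a_{k+1}\le(1-t_k)a_k+t_kc_k$ and $\limsup c_k\le0$, then $a_k\to0$.*

## 2. Main results

### 2.1. The string-averaged scheme with a constant step-size

As in [17], give $H_2^{S_2}$ the inner product weighted by the $\eta_t$, and put $Bx=(Ax,\dots,Ax)$. Then $\|Bx\|=\|Ax\|$. Let $\mathbf Q_j$ be the product over $t$ of the $j$th set of the string $T^2_t$, taking $H_2$ when that string has fewer than $j$ sets. For $x\in H_1$ define
$$y_0=Bx,\quad y_j=P_{\mathbf Q_j}y_{j-1},\quad d_j=y_{j-1}-y_j\quad(1\le j\le L),$$
$$r=y_0-y_L,\qquad g=B^*r=A^*(E-\mathcal P_2)Ax.$$
Adding the projection inequalities gives
$$2\langle g,x-p\rangle\ge\|r\|^2+\sum\|d_j\|^2\qquad(p\in\Gamma).\tag{2.1}$$
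A prime marks the same quantities at a second point $x'$. We write $\Delta=x'-x$, $\delta=B\Delta$ and $v_j=y_j'-y_j$. Since $y_j,y_j'\in\mathbf Q_j$,
$$\langle d_j,v_j\rangle\le0\le\langle d_j',v_j\rangle.\tag{2.2}$$

We begin with an inequality between two passes through the strings.

**Lemma 2.1** *Let $m=L+1$, $\theta=\pi/m$, $c=\cos\theta$ and $\alpha_j=c^{-j}\cos j\theta$. Then $\alpha_j\le1$ for $1\le j\le L$, and for all $x,x'$,*
$$\Big(\frac1\mu-1\Big)\|r'\|^2\le\Big(\frac1\mu+1\Big)\|r+\delta\|^2+\sum_{j=1}^L\big[(1-\alpha_j)\|d_j\|^2+(1+\alpha_j)\|d_j'\|^2\big].$$

*Proof.* Put $\sigma_j=c^{-j}\tan\theta\sin j\theta$, which is nonnegative for $1\le j\le m$. The first claim follows from $\alpha_1=1$ and $\alpha_{j+1}=\alpha_j-\sigma_j$.

Set $s_j=d_j+d_j'$ for $j\le L$, $s_m=-r-r'$ and $v_m=-\mu v_0$. For $1\le j\le m$ let
$$a_j=\sigma_jv_j+\alpha_j(v_j-v_{j-1}),\qquad\Phi_j=c^{-2j}\langle v_j-v_{j-1},v_j\rangle-\langle s_j,a_j\rangle+\tfrac12\|s_j\|^2.$$

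We first show that $\sum_{j=1}^m\Phi_j\ge0$. With $z_j=c^{-j}v_j$ we have $z_m=-z_0$ and
$$ca_j=\cos((j-1)\theta)z_j-\cos(j\theta)z_{j-1}.$$
Since $\sum s_j=0$, we have $\sum\|s_j-a_j\|^2\ge\|\sum a_j\|^2/m$. Hence
$$2c^2\sum\Phi_j\ge\sum\big(2c^2\|z_j\|^2-2c\langle z_{j-1},z_j\rangle-\|ca_j\|^2\big)+\frac1m\Big\|\sum ca_j\Big\|^2.$$
Put $\zeta_j=\sin(j\theta)z_j$, so that $\zeta_0=\zeta_m=0$ and $\sum ca_j=2\sin\theta\sum\zeta_j$. We use the identities
$$2c^2-\cos^2(j-1)\theta-\cos^2(j+1)\theta=2\cos2\theta\sin^2j\theta,$$
$$c-\cos(j-1)\theta\cos j\theta=\sin(j-1)\theta\sin j\theta.$$
They turn the right-hand side into
$$2\cos2\theta\sum\|\zeta_j\|^2-2\sum\langle\zeta_{j-1},\zeta_j\rangle+\frac{4\sin^2\theta}m\Big\|\sum\zeta_j\Big\|^2,$$
which is nonnegative by Lemma 1.1.

Next we bound the $\Phi_j$ from above. From $\tan\theta\sin j\theta\le j(c^{-1}-c)\le c^{-j}-c^j$ we get $\sigma_j\le c^{-2j}-1$. For $j\le L$ we have $v_j-v_{j-1}=d_j-d_j'$, so (2.2) gives
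$$(c^{-2j}-1)\langle v_j-v_{j-1},v_j\rangle-\sigma_j\langle s_j,v_j\rangle\le0.$$
Therefore
$$\Phi_j\le\tfrac12(\|v_j\|^2-\|v_{j-1}\|^2)+(1-\alpha_j)\|d_j\|^2+(1+\alpha_j)\|d_j'\|^2\qquad(j\le L).$$
Finally, let $h=r+\delta$. Then $v_0=h-r$, $v_L=h-r'$ and $a_m=v_0+v_L/\mu$, whence
$$\Phi_m+\tfrac12(\|v_L\|^2-\|v_0\|^2)=\|h\|^2+\|r'\|^2+(\|h\|^2-\|r'\|^2)/\mu .$$
Adding these relations proves the lemma. $\square$

Fix $\gamma,\lambda>0$ and write $T=T_\gamma$. To cover self-adaptive steps as well, we introduce the defect
$$\begin{aligned}Z(x,x')={}&(\gamma\|\delta\|^2-\lambda\|\Delta\|^2)_++(\gamma\|g\|^2-\lambda\|r\|^2)_+\\&+(\gamma\|g'-g\|^2-\lambda\|r'-r\|^2)_+ .\end{aligned}$$
It vanishes identically if $\gamma\|A\|^2\le\lambda$.

**Definition 2.1** We say that $T$ *has an energy function* if there are

- a Lipschitz mapping $W$ from $H_1$ into a product of Hilbert spaces, vanishing on $\Gamma$ and having $Tx-x,d_1,\dots,d_L$ among its components,
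- a bounded quadratic form $R$ on that product, and a number $\varepsilon>0$,

such that, for all $p\in\Gamma$ and $x\in H_1$, the function $V(x)=\|x-p\|^2+R(Wx)$ satisfies
$$V(Tx)\le V(x)-\varepsilon\|Wx\|^2+Z(x,Tx)/\varepsilon,\tag{2.3}$$
$$V(x)\ge\varepsilon\|x-p\|^2-Z(x,Tx)/\varepsilon.\tag{2.4}$$

For any such $W$,
$$x^k\rightharpoonup\tilde p\ \text{ and }\ Wx^k\to0\quad\Longrightarrow\quad\tilde p\in\Gamma.\tag{2.5}$$
Indeed, $y_j(x^k)\rightharpoonup B\tilde p$, so $B\tilde p\in\mathbf Q_j$ for each $j$. Also $g(x^k)\to0$, so $\mathcal P_1x^k-x^k\to0$, and $\tilde p\in C$ by demiclosedness.

In the next two proofs, $x'=Tx$ and $Z=Z(x,Tx)$.

**Lemma 2.2** *If $K=1$ and $\lambda<2/(1+\mu)$, then $T$ has an energy function for every $\gamma>0$.*

*Proof.* Let $b=(1-\mu)/(2\mu)$. Since $2/(1+\mu)=(1+2b)/(1+b)$, there is $\vartheta\in(0,1)$ with
$$\lambda<\frac{1+2b\vartheta}{1+b\vartheta}\le1+b\vartheta.\tag{2.6}$$
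By Lemma 1.2, $\xi:=-\Delta-\gamma g$ belongs to $\partial\varphi(x')$, so $\langle\xi,x'-p\rangle\ge\varphi(x')$. Put $X=\sum\|d_j\|^2+\|r\|^2+2\langle r,\delta\rangle$. Using (2.1), we obtain
$$\|x'-p\|^2\le\|x-p\|^2-\|\Delta\|^2-\gamma X-2\varphi(x').\tag{2.7}$$
For $R_0=b\|r\|^2-\frac12\sum(1+\alpha_j)\|d_j\|^2$, Lemma 2.1 reads
$$R_0'-R_0\le X+2b\langle r,\delta\rangle+(1+b)\|\delta\|^2.$$
For $s>0$ let $\varphi_s(x)=\inf_y\{\varphi(y)+\|x-y\|^2/(2s)\}$. The function $\sqrt{\varphi_s}$ is an infimum of $(2s)^{-1/2}$-Lipschitz functions, hence Lipschitz. The subgradient inequality and $\varphi_s\le\varphi$ give
$$\varphi_s(x')-\varphi_s(x)\le\langle\xi,\Delta\rangle+\tfrac s2\|\xi\|^2=-\|\Delta\|^2-\gamma\langle r,\delta\rangle+\tfrac s2\|\xi\|^2 .$$

Take $Wx=(\Delta,d_1,\dots,d_L,\sqrt{\varphi_s(x)})$ and
$$V(x)=\|x-p\|^2+\vartheta\big(\gamma R_0+2b\varphi_s(x)\big).$$
The last three inequalities and $X\ge\sum\|d_j\|^2-\|\delta\|^2$ yield
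$$\begin{aligned}V(x')-V(x)\le{}&-(1+2b\vartheta)\|\Delta\|^2+(1+b\vartheta)\gamma\|\delta\|^2\\&-(1-\vartheta)\gamma\sum\|d_j\|^2-2\varphi(x')+bs\|\xi\|^2.\end{aligned}$$
Here $\gamma\|\delta\|^2\le\lambda\|\Delta\|^2+Z$ and $\|\xi\|^2=O(\|\Delta\|^2+\sum\|d_j\|^2)$. Moreover, $\varphi_s(x)\le\varphi(x')+\|\Delta\|^2/(2s)$. So (2.6) gives (2.3) once $s$ is fixed small enough.

Since $R_0\ge b\|r\|^2-\sum\|d_j\|^2$, (2.7) also gives
$$\begin{aligned}V(x)&\ge\|x'-p\|^2+\|\Delta\|^2+\gamma\big((1+b\vartheta)\|r\|^2+2\langle r,\delta\rangle\big)\\&\ge\|x'-p\|^2+\|\Delta\|^2-\frac{\gamma\|\delta\|^2}{1+b\vartheta}.\end{aligned}$$
By (2.6), this implies (2.4). $\square$

**Lemma 2.3** *If $K\ge1$ and $\lambda<(1+1/L)\bar K/(\bar K-1)$, then $T$ has an energy function for every $\gamma>0$.*

*Proof.* Put $\varrho=1+1/L$, $\eta=\varrho-\lambda(1-1/\bar K)>0$ and $e_j=d_j-r/L$. Then $\sum e_j=0$ and $\sum\|d_j\|^2=\|r\|^2/L+\sum\|e_j\|^2$. By Lemma 1.2 and (2.1),
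$$\begin{aligned}\|x'-p\|^2&\le\|x-\gamma g-p\|^2-\|\Delta+\gamma g\|^2/\bar K\\&\le\|x-p\|^2-\gamma\sum\|e_j\|^2-\gamma\eta\|r\|^2-\frac{\|\Delta\|^2+2\gamma\langle r,\delta\rangle}{\bar K}+\gamma Z.\end{aligned}\tag{2.8}$$

To estimate $\langle r,\delta\rangle$, set
$$\omega=r'-r,\quad\ell=\sum\frac jLe_j,\quad h_j=\sum_{i\le j}(e_i'-e_i),\quad\sigma=\sum(\|e_j\|+\|e_j'\|).$$
Then $v_j=\delta-(j/L)\omega-h_j$ and $\sum h_j=-L(\ell'-\ell)$. As the $e_j$ and the $e_j'$ sum to zero, $\|h_j\|\le\sigma/2$ and $\|\ell+\ell'\|\le\sigma/2$.

Put $R_1=\frac\varrho2\|r\|^2-2\langle r,\ell\rangle$. Expanding $\sum\langle d_j',v_j\rangle\ge0$, we obtain
$$\begin{aligned}2\langle r',\delta\rangle&\ge R_1'-R_1+\tfrac\varrho2\|\omega\|^2+2\langle\omega,\ell+\ell'\rangle+2\sum\langle e_j',h_j\rangle\\&\ge R_1'-R_1+\tfrac\varrho2\|\omega\|^2-\sigma\|\omega\|-\sigma^2.\end{aligned}$$
The weights $w_j=2(j-1)/(L-1)$ satisfy $\sum w_j=L$ and $\sum jw_j=2\varrho L^2/3$. Both $w_j$ and $jw_j/L$ differ from $1$ by at most $1$. Expanding $\sum w_j\langle d_j'-d_j,v_j\rangle\ge0$ therefore gives
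$$\langle\omega,\delta\rangle\ge\tfrac23\varrho\|\omega\|^2-\sigma\|\delta\|-\tfrac32\sigma\|\omega\|-\sigma^2.$$
Since $\mathcal P_1$ is nonexpansive, $\Delta'=Tx'-x'$ satisfies
$$\|\Delta'\|^2\le\|\Delta\|^2-2\gamma\langle\omega,\delta\rangle+\gamma\lambda\|\omega\|^2+\gamma Z .$$

Insert these three estimates, in order, into
$$2\langle r,\delta\rangle=2\langle r',\delta\rangle+6\langle\omega,\delta\rangle-8\langle\omega,\delta\rangle.$$
Note that $\frac92\varrho-4\lambda\ge0.49$, because $\bar K\ge600$. With $R_2=\gamma R_1+4\|\Delta\|^2$ we get
$$\begin{aligned}2\gamma\langle r,\delta\rangle+4\gamma Z&\ge R_2'-R_2+\gamma\big(0.49\|\omega\|^2-10\sigma\|\omega\|-6\sigma\|\delta\|-7\sigma^2\big)\\&\ge R_2'-R_2-\tfrac58\gamma\|\delta\|^2-73\gamma\sigma^2.\end{aligned}$$

Take $Wx=(\Delta,d_1,\dots,d_L)$ and
$$V(x)=\|x-p\|^2+\frac{R_2}{\bar K}-\frac\gamma2\sum\|e_j\|^2.$$
We have $\sigma^2\le2L\sum(\|e_j\|^2+\|e_j'\|^2)$ and $5\lambda/8<0.95$. Hence (2.8) gives
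$$V(x')-V(x)\le-\gamma\Big(\frac12-\frac{146}{300}\Big)\sum\|e_j\|^2-\gamma\eta\|r\|^2-\frac{\|\Delta\|^2}{20\bar K}+O(Z),$$
which is (2.3).

Finally, $R_1\ge-2\|\ell\|^2\ge-\frac L2\sum\|e_j\|^2$, so $V(x)\ge\|x-p\|^2-0.51\gamma\sum\|e_j\|^2$. By (2.1),
$$\gamma\sum\|e_j\|^2\le2\gamma\langle g,x-p\rangle-\gamma\varrho\|r\|^2\le(\lambda/\varrho)\|x-p\|^2+O(Z).$$
Since $\lambda/\varrho<1.01$, (2.4) follows. $\square$

For long strings we need a continuous model. Fix $n>0$, and let $\mathcal M$ be the space of complex functions that are affine on each of $(0,1)$ and $(1,1+n)$. For $|z|=1$, $m\in\mathcal M$ and complex $U\in L^2(0,1+n)$, put
$$G_zU(s)=\int_s^{1+n}U+z\int_0^sU,$$
$$\Psi_{z,m}(U)=\|U\|^2-D\Big|\int_0^1U\Big|^2+2\operatorname{Re}\int_0^{1+n}m\,U\,\overline{G_zU}.$$

**Lemma 2.4** *Let $0<D<\Theta(n)$. There are $\varepsilon_0>0$ and a Laurent polynomial $m_z=\sum_jm_jz^j$, with real-valued $m_j\in\mathcal M$, such that $\Psi_{z,m_z}(U)\ge\varepsilon_0\|U\|^2$ for all $U$ and all $|z|=1$.*

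*Proof.* *Step 1.* For $|\xi|\le1$ let
$$h(\xi)=\max_{|\kappa|\le\pi}\big[\arccos^2\operatorname{Re}(e^{i\kappa}\xi)-\kappa^2\big].$$
We claim that
$$h(\xi)+\tfrac1n\arccos^2|\xi|\ge2\Theta(n)(1-\operatorname{Re}\xi).\tag{2.9}$$
By symmetry and continuity we may take $\xi=e^{i\alpha}\cos b$ with $0<\alpha<\pi$ and $0<b<\pi/2$. For $\psi\in[0,\pi]$, define $\Omega\in(0,\pi)$ and $q\in[0,1)$ by
$$e^{i\psi}\cos b=\cos\Omega+iq\sin\Omega.$$
As $\psi$ runs from $0$ to $\pi$, so does $\psi-q\Omega$. Choose $\psi$ with $\psi-q\Omega=\alpha$. Then $q>0$, and the choice $\kappa=q\Omega$ gives $h(\xi)\ge(1-q^2)\Omega^2$.

The curve $e^{-iqt}(\cos t+iq\sin t)$, $0\le t\le\Omega$, joins $1$ to $\xi$. (It is a coordinate of a classical sub-Riemannian geodesic of the 3-sphere.) Write it as $e^{ia(t)}\sin\beta(t)$ with $0<\beta\le\pi/2$. Then $\cos\beta=\sqrt{1-q^2}\sin t$ and $\dot a=q\cot^2\beta$, so for $t>0$,
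$$\dot\beta^2+\beta^2\dot a^2\le\dot\beta^2+\tan^2\!\beta\;\dot a^2=1-q^2.$$
Thus the plane curve $\beta e^{ia}$ has length at most $\Omega\sqrt{1-q^2}$. Comparing this with the distance between its ends, we get
$$h(\xi)\ge\big|(\pi/2-b)e^{i\alpha}-\pi/2\big|^2.$$
With this bound in place of $h(\xi)$, both sides of (2.9) are affine in $\cos\alpha$. At $\cos\alpha=\pm1$ the inequality becomes, respectively,
$$(1+1/n)b^2\ge4\Theta(n)\sin^2(b/2),\qquad(\pi-b)^2+b^2/n\ge4\Theta(n)\cos^2(b/2).$$
Both hold by the definition of $\Theta$.

*Step 2.* We show that for each $z$ some $m\in\mathcal M$ makes $\Psi_{z,m}(U)>0$ for all $U\ne0$.

For $z=1$, take $m=1/n$ on $(0,1)$ and $m=0$ elsewhere. With $u_1=\int_0^1U$ and $u_2=\int_0^{1+n}U$, we have $\|U\|^2\ge|u_1|^2+|u_2-u_1|^2/n$. So
$$\Psi_{1,m}(U)\ge(1+1/n-D)|u_1|^2+|u_2|^2/n,$$
and $\Psi_{1,m}(U)=\|U\|^2$ if $u_1=u_2=0$.

For $z\ne1$, put $Y=G_zU/(z-1)$. Then $\dot Y=U$ and $Y(1+n)=zY(0)$. Given $\Omega,\Omega_1\in(0,\pi)$ and a real $\kappa$, define $m$ by
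$$(\bar z-1)m(s)=\begin{cases}(\Omega^2-\kappa^2)(s-\frac12)-i\kappa,&s<1,\\ \Omega_1^2(s-1-\frac n2)/n^2,&s>1.\end{cases}$$
Let $\nu=(|Y(0)|^2+|Y(1)|^2)/2$ and $X(s)=e^{i\kappa s}Y(s)$. Integration by parts gives
$$\begin{aligned}\Psi_{z,m}(U)={}&\int_0^1(|\dot X|^2-\Omega^2|X|^2)+\int_1^{1+n}\Big(|\dot Y|^2-\frac{\Omega_1^2}{n^2}|Y|^2\Big)\\&+\nu\Big(\Omega^2-\kappa^2+\frac{\Omega_1^2}n\Big)-D|Y(1)-Y(0)|^2.\end{aligned}$$
If $\nu=0$ and $U\neq0$, this is positive, since $\Omega,\Omega_1<\pi$.

If $\nu>0$, put $\xi=Y(1)\overline{Y(0)}/\nu$, so that $|\xi|\le1$. Minimizing the two integrals with fixed end values yields
$$\frac{\Psi_{z,m}(U)}\nu\ge l_\Omega\big(\operatorname{Re}(e^{i\kappa}\xi)\big)-\kappa^2+\frac1nl_{\Omega_1}\big(\operatorname{Re}(\bar z\xi)\big)-2D(1-\operatorname{Re}\xi),$$
where $l_\Omega(t)=\Omega^2-2\Omega(t-\cos\Omega)/\sin\Omega$.

The right-hand side is affine in $\xi$, and $\sup_\Omega l_\Omega(t)\ge\arccos^2t$ on $[-1,1]$. Hence its supremum over $(\Omega,\Omega_1,\kappa)$ is positive at each point of the closed unit disc. For $\xi\ne1$ this follows from (2.9), and for $\xi=1$ from $z\ne1$. By compactness and the minimax theorem, a finite convex combination of these affine functions is positive on the whole disc. The same combination of the functions $m$ has the required property.

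*Step 3.* The operator of $\Psi_{z,m}$ is the identity plus a compact operator, so positivity implies coercivity. It is affine in $m$ and norm continuous in $(z,m)$. A partition of unity therefore gives a continuous map $z\mapsto m_z$ with uniform coercivity. Since $\Psi_{\bar z,\bar m}(\bar U)=\Psi_{z,m}(U)$, we may replace $m_z$ by $(m_z+\overline{m_{\bar z}})/2$. A Fejér mean of this map, of sufficiently high order, is the required polynomial. $\square$

**Lemma 2.5** *For each $\epsilon\in(0,1)$ there is $L_0(\epsilon)$ with the following property. If $L\ge L_0(\epsilon)$, $K\ge1$ and*
$$\gamma\|A\|^2\le1+\frac{\Theta(K/L)-\epsilon}L,\tag{2.10}$$
*then $T$ has an energy function, with $Z\equiv0$.*

*Proof.* If $\Theta(K/L)-\epsilon\le1$, Lemma 2.3 applies. Otherwise $K/L$ lies in a bounded interval. By the uniform continuity of $\Theta$ and a finite grid of values of $n$, it suffices to fix $n>0$ and $0<D<\Theta(n)$ and to treat the case
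$$K+1\le nL,\qquad\gamma\|A\|^2\le\lambda:=1+D/L,\qquad L\text{ large}.$$
In Steps 2 and 3, all constants depend only on $n$ and $D$.

*Step 1: reduction to one cycle of projections.* Multiplying $B$ and the $\mathbf Q_j$ by $\sqrt{\gamma/\lambda}$, we may assume $\gamma=\lambda$ and $\|B\|\le1$. Replace $B$ by the isometry $x\mapsto(Bx,(E-B^*B)^{1/2}x)$ and $\mathbf Q_j$ by $\mathbf Q_j\times H_1$. This does not change $T$.

Embed $H_1$ also as the diagonal of $H_1^{S_1}$, weighted by the $\beta_t$. There $\mathcal P_1$ consists of $K$ projections onto product sets, followed by the projection onto the diagonal. Place both enlarged spaces in one Hilbert space, so that they share $H_1$ and their complements to $H_1$ are orthogonal.

A projection onto a closed convex subset of a closed subspace factors through the projection onto that subspace. Hence $Tx$ is obtained from $x-\lambda r$ by $K+1$ projections. Denote their outputs by $y_{L+1},\dots,y_{L+K+1}=Tx$, and their displacements (input minus output) by $b_{L+1},\dots,b_{L+K+1}$. Put $b_j=\lambda d_j$ for $j\le L$. Expanding squares gives
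$$2\sum_j\langle b_j,y_j-p\rangle=\|x-p\|^2-\|Tx-p\|^2-\mathcal E,\tag{2.11}$$
where
$$\mathcal E=\lambda\sum_{j\le L}\|d_j\|^2+\sum_{j>L}\|b_j\|^2-\lambda(\lambda-1)\|r\|^2.$$
The left-hand side of (2.11) is nonnegative.

*Step 2: comparison with the continuous model.* An index $k$ now refers to the point $x^k=T^kx$, $k\ge0$. Let $U^k=-Lb_j^k$ on $((j-1)/L,j/L)$, and $U^k=0$ on the rest of $(0,1+n)$. Put $Y^k(s)=x^k+\int_0^sU^k$. Then $\|U^k\|^2=L\sum_j\|b_j^k\|^2$ and $Y^k(1+n)=x^{k+1}$. Consequently,
$$Y^{k+1}(s)-Y^k(s)=\int_s^{1+n}U^k+\int_0^sU^{k+1},\tag{2.12}$$
$$L\mathcal E_k=\|U^k\|^2-D\Big\|\int_0^1U^k\Big\|^2+O(\|U^k\|^2/L).\tag{2.13}$$

The numbers $\tau_j^{kl}=\langle b_j^k,y_j^k-y_j^l\rangle$ are nonnegative. The identity (2.11) is algebraic, so it also holds for the differences between passes $k$ and $l$. It gives
$$2\sum_j(\tau_j^{kl}+\tau_j^{lk})\le\|x^k-x^l\|^2-\|x^{k+1}-x^{l+1}\|^2+\lambda(\lambda-1)\|r^k-r^l\|^2.$$
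On the $j$th interval, $\|Y^k(s)-y_j^k\|\le\|b_j^k\|+(\lambda-1)\|U^k\|$. Therefore
$$\begin{aligned}2\int_0^{1+n}|\langle U^k,Y^k-Y^l\rangle|\le{}&\|x^k-x^l\|^2-\|x^{k+1}-x^{l+1}\|^2\\&+O\big((\|U^k\|^2+\|U^l\|^2)/L\big).\end{aligned}\tag{2.14}$$

*Step 3: descent.* Write $a_k\preceq a_k'$ if $a_k+S_{k+1}-S_k\le a_k'$, where $S_k$ is a fixed quadratic form in $(U^k,\dots,U^{k+J})$, with $J$ and the norm of the form bounded independently of $L$. Any such form and its forward shifts are related by $\preceq$ in both directions.

Take the $m_j$ of Lemma 2.4 and a positive integer $I$ with $m_j=0$ for $|j|>I$. With $l=k+I$, put
$$\Psi_k=\|U^l\|^2-D\Big\|\int_0^1U^l\Big\|^2+2\sum_j\int_0^{1+n} m_j\langle U^l,Y^{l-j+1}-Y^{l-j}\rangle.$$
By (2.13) and (2.14),
$$\Psi_k\preceq L\mathcal E_k+O(1/L)\|U^k\|^2.$$

By (2.12), $\Psi_k$ is a bounded quadratic form in finitely many consecutive $U$'s. Up to shifts of its terms, it equals $\sum_j\langle U^l,\mathcal A_jU^{l+j}\rangle$. Here the finite sum $\sum_j\mathcal A_jz^j$ is the self-adjoint operator of $\Psi_{z,m_z}$, and the $\mathcal A_j$ act on vector-valued functions coordinatewise.

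For a large fixed $J_0$, the operators $\tilde{\mathcal A}_j=\mathcal A_j/(1-|j|/J_0)$, $|j|<J_0$, satisfy $\sum_j\tilde{\mathcal A}_jz^j\ge\varepsilon_0/2$ on $|z|=1$. Parseval's identity then gives
$$\frac{\varepsilon_0}{2J_0}\sum_{a=0}^{J_0-1}\|U^{k+a}\|^2\le\frac1{J_0}\sum_{a,b=0}^{J_0-1}\langle U^{k+a},\tilde{\mathcal A}_{b-a}U^{k+b}\rangle .$$
Each difference $j=b-a$ occurs $J_0-|j|$ times, so $\frac{\varepsilon_0}2\|U^k\|^2\preceq\Psi_k$. Thus $\frac{\varepsilon_0}4\|U^k\|^2\preceq L\mathcal E_k$ for large $L$.

Averaging the left-hand side over its shifts, we find $J$, a form $S_k$ and $\varepsilon_1>0$ such that, with $N_k=\sum_{a=0}^J\|U^{k+a}\|^2$,
$$\varepsilon_1N_k+S_{k+1}-S_k\le L\mathcal E_k,\qquad|S_k|\le N_k/\varepsilon_1.$$
Take $Wx=(Tx-x,d_1,\dots,d_L,U^0,\dots,U^J)$ and $V(x)=\|x-p\|^2+S_0/L$. By (2.11),
$$V(Tx)\le V(x)-\varepsilon_1N_0/L,$$
which gives (2.3).

*Step 4: positivity.* Suppose that $V(x)<0$. Since $-V(x)\le N_0/(\varepsilon_1L)$, we get $V(Tx)\le(1+\varepsilon_1^2)V(x)$. By iteration, $|V(T^kx)|$ grows at least like $(1+\varepsilon_1^2)^k$.

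On the other hand, (2.11) and $\|r\|\le2\|x-p\|$ give
$$\|T^kx-p\|^2\le(1+4\lambda D/L)^k\|x-p\|^2,$$
and $|V|$ is bounded by a multiple of $\|\cdot-p\|^2$. This is a contradiction once $4\lambda D/L<\varepsilon_1^2$.

Hence $V\ge0$. The descent inequality now gives $V(x)\ge\varepsilon_1N_0/L\ge\varepsilon_1^2|S_0|/L$. So $\|x-p\|^2\le(1+\varepsilon_1^{-2})V(x)$, which is (2.4). $\square$

We can now describe the threshold.

**Theorem 2.1** *Let $L\ge2$. Then:*

(i) $\Lambda(1,L)=\dfrac2{1+\cos^{L+1}(\pi/(L+1))}$.

(ii) *For $K\ge2$ and $\bar K=\max\{K,300L\}$,*
$$\Big(1+\frac1L\Big)\frac{\bar K}{\bar K-1}\le\Lambda(K,L)\le\Big(1+\frac1L\Big)\frac K{K-1}.$$
*In particular, the two bounds coincide when $K\ge300L$.*

(iii) $\sup_{K\ge1}\big|L(\Lambda(K,L)-1)-\Theta(K/L)\big|\to0$ *as* $L\to\infty$.

*Proof.* Suppose that $T$ has an energy function and $Z\equiv0$. Along (1.2), $V(x^k)$ is nonnegative and nonincreasing, and $Wx^k\to0$. Hence $\lim\|x^k-p\|$ exists for each $p\in\Gamma$. By (2.5) and Opial's lemma, $\{x^k\}$ converges weakly to a point of $\Gamma$. So Lemmas 2.2, 2.3 and 2.5 give all the lower bounds.

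For the upper bounds, identify $\mathbb R^2$ with $\mathbb C$ and use one string in each space, with $Q_j=\mathbb Re^{ija}$ for $1\le j\le L$. In each example below, $\|A\|=1$, $\Gamma=\{0\}$, and $T$ acts on $\mathbb R$ as multiplication by a real number $\tau$.

(i) Let $H_1=C_1=\mathbb R$, let $A$ be the inclusion into $\mathbb C$, and let $a=\pi/(L+1)$. Then $\tau=1-\gamma(1+\mu)$, and $|\tau|>1$ if $\gamma>2/(1+\mu)$.

(ii) Let $H_1=H_2=\mathbb C$ and $A=E$. Put $w=1-\gamma+\gamma(e^{ia}\cos a)^L$, and let $\chi\in[0,\pi/2]$ be the angle between the lines $\mathbb Rw$ and $\mathbb R$. Let $C_1,\dots,C_K=\mathbb R$ be the lines obtained by turning $\mathbb Rw$ towards $\mathbb R$ in $K$ equal steps. Then $|\tau|=|w|\cos^K(\chi/K)$. As $a\to0^+$,
$$|w|^2=1+\gamma L(\gamma L-L-1)a^2+O(a^3),\qquad\chi=\gamma La+O(a^2).$$
Therefore
$$\tau^2=1+\gamma L^2a^2\big[\gamma(1-1/K)-(1+1/L)\big]+O(a^3).$$
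This exceeds $1$ for small $a$ if $\gamma>(1+1/L)K/(K-1)$.

(iii) It suffices to consider sequences with $L\to\infty$ and $K/L\to n\in[0,\infty]$. For $n=0$, use
$$\Lambda(K,L)\le\Lambda(1,L)=1+(\pi^2/4+o(1))/L.$$
For $n>0$, part (ii) gives $\limsup L(\Lambda-1)\le1+1/n$. Now take $\gamma=1+D/L$ and $a=(\pi-b)/L$ in the example of (ii), where $0\le b\le\pi/2$. Then $\chi=b+O(1/L)$ and
$$\tau^2=1+\frac{4D\cos^2(b/2)-(\pi-b)^2-b^2/n+o(1)}L.$$
This gives the second bound in the definition of $\Theta(n)$. $\square$

**Remark 2.1** We have $\Lambda(1,2)=16/9$ and $\Lambda(1,3)=8/5$. Averagedness gives $3/2$ and $4/3$, and [5] gives $1$. In all cases, (i), (ii) and $1-\mu\le\pi^2/(2L)$ show that
$$\frac1{300\max\{K,L\}}\le\Lambda(K,L)-\Big(1+\frac1L\Big)\le\frac4{\max\{K,L\}}.$$

### 2.2. The general string-averaged scheme with a self-adaptive step-size

We keep the iteration (1.3) and change only the step-size rule. Quotients of the type (1.4) go back to [18]. Nonincreasing steps based on local Lipschitz estimates appear, for example, in [19].

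**Algorithmic scheme**

*Step 1.* Choose $x^1\in H_1$, $\gamma_1>0$, $\lambda>0$ and $\varsigma\in(0,1)$. Put $k:=1$.

*Step 2.* Compute $x^{k+1}$ by (1.3). With $r^k=r(x^k)$, $g^k=g(x^k)$ and $0/0:=0$, let
$$\ell_k=\max\Big\{\frac{\|Ax^{k+1}-Ax^k\|^2}{\|x^{k+1}-x^k\|^2},\ \frac{\|g^k\|^2}{\|r^k\|^2},\ \frac{\|g^{k+1}-g^k\|^2}{\|r^{k+1}-r^k\|^2}\Big\}.$$
Put $\gamma_{k+1}=\gamma_k$ if $\gamma_k\ell_k\le\lambda$, and $\gamma_{k+1}=\varsigma\lambda/\ell_k$ otherwise.

*Step 3.* Increase $k$ by one and return to Step 2.

The rule requires no additional projections and no additional applications of $A$ or $A^*$. If $\gamma_1\|A\|^2\le\lambda$, the step-size stays constant.

**Theorem 2.2** *Let $\Gamma\ne\emptyset$, $L\ge2$ and $\bar\gamma\ge0$, and let condition (t) hold. Let $F,f:H_1\to H_1$ be Lipschitz continuous, with $G=F-\bar\gamma f$ strongly monotone. Suppose that $\{x^k\}$ is generated either*

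(a) *by the algorithmic scheme with $\lambda<\lambda_0(K,L)$, or*

(b) *by (1.3) with a constant step-size $\gamma>0$ satisfying (2.10), where $\epsilon\in(0,1)$ and $L\ge L_0(\epsilon)$.*

*Then $\{x^k\}$ converges strongly to the unique $p_*\in\Gamma$ such that $\langle Gp_*,p-p_*\rangle\ge0$ for all $p\in\Gamma$. In case (a), the step-size changes only finitely often and $\gamma_k\ge\min\{\gamma_1,\varsigma\lambda/\|A\|^2\}$.*

*Proof.* In case (a), the bound on $\gamma_k$ follows from $\ell_k\le\|A\|^2$. Each change multiplies the step-size by less than $\varsigma$, so there are finitely many changes. Thus, in both cases, $\gamma_k$ equals a constant $\gamma$ and $Z(x^k,x^{k+1})=0$ for all large $k$. We consider only such $k$.

By Lemma 2.2, 2.3 or 2.5, $T=T_\gamma$ has an energy function. We use it with $p=p_*$. Put
$$V_k=V(x^k),\quad a_k=\|x^k-p_*\|,\quad w_k=\|Wx^k\|,\quad e^k=x^{k+1}-Tx^k.$$
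The mappings $r$, $g$ and $W$ are Lipschitz, and $\|Tx^k-x^k\|\le w_k=O(a_k)$. Hence both $Z(x^k,Tx^k)$ and $|R(Wx^{k+1})-R(WTx^k)|$ are $O(\|e^k\|(w_k+\|e^k\|))$. From (2.3), (2.4) and Young's inequality,
$$V_{k+1}\le V_k-\tfrac\varepsilon2w_k^2+2\langle e^k,x^k-p_*\rangle+O(\|e^k\|^2),\tag{2.15}$$
$$V_k\ge\tfrac\varepsilon2a_k^2-O(\|e^k\|^2).\tag{2.16}$$

We have $e^k=-t_k(Gx^k+FTx^k-Fx^k)$, so $\|e^k\|=O(t_k(1+a_k))$. If $\alpha>0$ is the modulus of strong monotonicity of $G$, then
$$\langle e^k,x^k-p_*\rangle\le-\alpha t_ka_k^2+t_k\langle Gp_*,p_*-x^k\rangle+O(t_kw_ka_k).$$
Insert this into (2.15), and use $V_k\le a_k^2+O(w_k^2)$ and $t_k\to0$. For large $k$ we obtain
$$V_{k+1}\le(1-\alpha t_k)V_k+t_kc_k,$$
where
$$c_k=2\langle Gp_*,p_*-x^k\rangle-\frac\alpha2a_k^2-\frac{\varepsilon w_k^2}{4t_k}+O(t_k).$$

We claim that $\limsup c_k\le0$. Otherwise $c_k$ is bounded below by a positive constant along a subsequence. Along it, $a_k$ is bounded and $w_k^2=O(t_k)$. By (2.5), a further subsequence of $\{x^k\}$ converges weakly to some $\tilde p\in\Gamma$. On that subsequence,
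$$\limsup c_k\le2\langle Gp_*,p_*-\tilde p\rangle\le0,$$
a contradiction.

Lemma 1.3, applied to $\max\{V_k,0\}$, gives $\limsup V_k\le0$. By (2.16),
$$\tfrac\varepsilon2a_k^2\le V_k+O(t_k^2(1+a_k^2)),$$
and so $a_k\to0$. $\square$

**Remark 2.2** The assumptions on $F$ and $f$ in [5] imply those of Theorem 2.2. Indeed, they make the Lipschitz constants of $E-F$ and $\bar\gamma f$ sum to less than $1$. The choice $F=E$, $\bar\gamma=1$ and $f\equiv u$ gives the Halpern scheme
$$x^{k+1}=t_ku+(1-t_k)T_{\gamma_k}x^k,$$
which therefore converges strongly to $P_\Gamma u$ under (a) or (b).

**Remark 2.3** Take $u=0$, $x^1=1$ and $\gamma_1=\lambda$ in the examples of Theorem 2.1. Then $x^{k+1}=(1-t_k)\tau x^k$, which is unbounded if $|\tau|>1$. So the bound in (a) cannot be increased when $K=1$ or $K\ge300L$, and the function $\Theta$ in (b) cannot be increased either.

**Remark 2.4** Rule (1.4) itself cannot pass $1+1/L$. Use it with $\lambda_k\equiv\lambda$ in example (i), but let $a\to0$. With $z=(e^{ia}\cos a)^L$,
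$$\tau=1-\lambda\frac{|1-z|^2}{\operatorname{Re}(1-z)}\longrightarrow1-\frac{2\lambda L}{L+1},$$
and the limit is less than $-1$ if $\lambda>1+1/L$. Our rule does not contain (1.4), whose individual steps may be longer. The comparison concerns the admissible parameter $\lambda$ and the step-size that it guarantees.

## 3. Conclusion

For the consistent MSSFP with fixed strings and $L\ge2$, both string-averaged schemes converge beyond the averagedness bound $1+1/L$. We found the threshold exactly for $K=1$ and for $K\ge300L$, with a strongly convergent self-adaptive scheme for every parameter below it. For constant steps we also found it up to $o(1/L)$ as $L\to\infty$, uniformly in $K$. The constant $300$ has not been optimized. For $2\le K<300L$ we have not determined the exact threshold, and convergence of the self-adaptive scheme is proved only below $\lambda_0(K,L)$.
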